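# The price of a partition: Θ(l / log l) examples for efficient learning under constant-partition noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under constant-partition classification noise (CPCN), a known partition cuts the input space into $l$ cells, each with its own unknown noise rates. The equality CN = CPCN says that polynomial-time learnability survives such noise. We ask how many examples the cells cost. With unlimited computation they cost nothing, whereas the known reduction spends at least a full training set on each.

We answer this question for halfspaces with a margin. Error $\varepsilon$ can be reached in polynomial time from $O(l/(\varepsilon\log l))$ examples, plus a polynomial number that does not depend on the partition. Most cells may thus never be observed. If Learning with Errors is subexponentially hard, this order is optimal for every sufficiently small fixed $\varepsilon$, with constants that depend only on the noise bound.

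**Keywords:** PAC learning, constant-partition classification noise, halfspaces, computational sample complexity.

## 1 Introduction

This paper is about the number of examples that a polynomial-time learner needs under *constant-partition classification noise* (Decatur, 1997). In this model the labelled space is divided into $k$ known parts with unknown noise rates. The parts induce $l\le k^2$ cells of the input space, and the noise is class-conditional within each cell.

Ralaivola, Denis & Magnan (2006) proved that a class learnable under uniform classification noise (CN) is also CPCN-learnable. Their reduction learns the target separately in each cell. The multi-domain reduction of Garg *et al.* (2021) likewise uses a training set per domain. Statistically this is unnecessary: CPCN is a case of Massart noise, so the sample size of empirical risk minimization does not depend on the partition (Massart & Nédélec, 2006). But polynomial-time algorithms for Massart halfspaces only guarantee an error close to the noise bound (Diakonikolas *et al.*, 2019), and going far below it is hard under the Learning with Errors (LWE) assumption (Diakonikolas *et al.*, 2022).

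That hardness gives a lower bound of order $\sqrt l$: make each cell a single point, so that a smaller sample sees no point twice. Earlier work therefore places the cost of the partition between $\sqrt l$ examples and $l$ full training sets. We determine it for halfspaces with a margin, a case that Ralaivola *et al.* single out for future study.

Our first contribution is a learner that pays only an additive $O(l/(\varepsilon\log l))$ examples. It never learns the target inside a cell, and only compares an example with a few others that share its noise rate. A variant pays nearly linearly in $k$, so the passage from $k$ parts to $k^2$ cells can also be avoided.

Our second contribution is a matching lower bound under LWE. The idea is that one Massart-noisy label per point suffices to forge a CPCN sample of size $\Omega(l/\log l)$, repeated points included.

The rate $l/\log l$ is familiar from support-size estimation (Valiant & Valiant, 2011; Orlitsky *et al.*, 2016; Wu & Yang, 2019), from which we borrow signed Poisson estimators and moment matching. There the rate is an information-theoretic limit. Here it is purely computational.

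Section 2 gives the definitions. Section 3 proves the upper bounds and Section 4 the lower bound. Section 5 discusses the dependence on $k$.

## 2 Preliminaries

### 2.1 Learning Halfspaces with a Margin

The input space $\mathcal X$ is the unit ball of $\mathbb R^d$, and labels are $\pm1$. Write $h_v(x)=\operatorname{sign}(v\cdot x)$. The target is $c=h_w$ for a unit vector $w$. The distribution $D$ is arbitrary, subject to the *margin* condition $|w\cdot x|\ge\rho$ almost surely. The error of $h$ is $\operatorname{err}_D(h)=P_{x\sim D}(h(x)\ne c(x))$. Halfspaces are efficiently CN-learnable (Blum *et al.*, 1996).

We write $\operatorname{Poi}(\lambda)$ for the Poisson law and $z_+=\max(z,0)$. Operations on real numbers have unit cost.

### 2.2 Parts, Cells and Overhead

**Definition 1 (CPCN oracle).** *Let $\pi_1,\dots,\pi_k$ partition $\mathcal X\times\{\pm1\}$, and let $\eta_1,\dots,\eta_k\in[0,\eta_0]$ with $\eta_0<1/2$. The oracle draws $x\sim D$ and returns $\langle x,y\rangle$. If $\langle x,c(x)\rangle\in\pi_i$, then $y=-c(x)$ with probability $\eta_i$, and $y=c(x)$ otherwise.*

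The *cells* are the nonempty sets $\{x:\langle x,+1\rangle\in\pi_i,\ \langle x,-1\rangle\in\pi_j\}$. We assume that their number $l$ is at least $2$, and we put $\gamma=1-2\eta_0$. The learner knows $k,l,\rho,\eta_0$ and can find the part containing any labelled point. It does not know the rates.

**Definition 2 (overhead).** *A learner has overhead $\Phi$ if, on every instance:*

1. *it outputs a hypothesis of error at most $\varepsilon$ with probability at least $9/10$;*
2. *it runs, and its hypothesis can be evaluated, in time polynomial in $k,d,1/\rho,1/\varepsilon,1/\gamma$;*
3. *it draws at most $\Phi+p(d,1/\rho,1/\varepsilon,1/\gamma)$ examples, where the polynomial $p$ does not depend on the partition.*

Only the lower bound uses the following assumption.

**Assumption (LWE).** *Let $s$ be uniform in $\{\pm1\}^n$. Consider samples $(\mathbf a,\ \mathbf a\cdot s+e \bmod 1)$, with $\mathbf a$ uniform in $[0,1)^n$ and $e$ a centred Gaussian of standard deviation $n^{-3}$. No algorithm running in time $2^{O(n^{2/3})}$ distinguishes them with constant advantage from uniform samples of $[0,1)^{n+1}$.*

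This follows from the standard subexponential hardness of LWE (Diakonikolas *et al.*, 2022, Assumption 2.4 and Lemma 2.5).

## 3 Overhead = O(l / log l)

**Theorem 1.** *Halfspaces with margin $\rho$ can be learned under CPCN, with a halfspace as output, with either of the overheads*

$$\text{(a)}\quad O\!\left(\frac{l}{\varepsilon\gamma^{11}\ln l}\right),\qquad\qquad \text{(b)}\quad O\!\left(\frac{k}{\varepsilon\gamma^{3}}\ln\frac{2}{\varepsilon\rho\gamma}\right).$$

We have not optimized the powers of $\gamma$.

### 3.1 Sketch of the Proof

Given a hypothesis $h_v$, we group points that would share a noise rate if $h_v$ were right. Each example has an *agreement bit* $yh_v(x)$.

In a group where $h_v$ is mostly right, we subtract the agreement bit of another example of the group. The resulting perceptron update has mean zero along $v$, and a positive mean along $w$ if the group contains errors. In a group where $h_v$ is mostly wrong, the labels themselves give a useful update.

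Telling the two cases apart takes several examples from one group, and few groups have that many. Signed weights make those few groups represent the others (Lemmas 1 and 2). We then show that the expected updates make progress (Lemma 3) and can be estimated for all hypotheses at once (Lemma 4). Proposition 1 concludes.

Dividing updates by $|v\cdot x|$ comes from work on Massart noise (Chandrasekaran *et al.*, 2024). Splitting heavy cells at random comes from distribution testing (Diakonikolas & Kane, 2016).

### 3.2 Formal Proof

**Lemma 1.** *For $t>0$ and integers $N\ge0$, let*

$$f_t(N)=1-\frac{2(-4t)^N N!}{(2N+2)!}.$$

*Then $f_t(0)=0$ and $|f_t|\le e^t$. If $N\sim\operatorname{Poi}(\lambda)$ with $\lambda>0$, then*

$$0\le 1-\mathbb E f_t(N)\le\min\{1,\ 1/(t\lambda)\}.$$

*Proof.* Since $(2N+1)\binom{2N}{N}\ge4^N$, we have $(2N+2)!\ge2\cdot4^N(N!)^2$. Hence $|f_t(N)|\le1+t^N/N!\le e^t$ for $N\ge1$. The last claim follows from

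$$1-\mathbb Ef_t(N)=e^{-\lambda}\sum_{N\ge0}\frac{2(-4t\lambda)^N}{(2N+2)!}=e^{-\lambda}\,\frac{\sin^2\sqrt{t\lambda}}{t\lambda}.\qquad\square$$

**Lemma 2.** *Let $0<\delta<1/2$, $t>0$ and $J=\lceil32\gamma^{-2}\ln(1/\delta)\rceil$. Consider a list of $\operatorname{Poi}(\lambda)$ independent $\pm1$ bits of mean $m$, with $\lambda>0$ and $m$ unknown. There are two procedures,* Signed *and* Plain*, that compute from it a bit $a$ and numbers $\alpha,\beta\in[-M,M]$. The means $A=\mathbb E\alpha$ and $B=\mathbb E\beta$ are nonnegative, $\mathbb E[\alpha a]=Am$, and:*

1. *$0\le1-A-B\le u/\lambda$;*
2. *$B\le\delta+u/\lambda$ if $m\ge-\gamma/4$;*
3. *$A\le\delta+u/\lambda$ if $m\le-3\gamma/4$.*

*For* Signed*, $M=2Je^t$ and $u=C_1/(\gamma^{10}t)$, where $C_1$ is an absolute constant. For* Plain*, $M=1$ and $u=J+1$, and item 3 improves to $A\le\delta$.*

*Proof.* For bits $a_1,\dots,a_r$, let $I_r$ indicate that their average exceeds $-\gamma/2$. Call $I_r$ *mistaken* if $I_r=0$ while $m\ge-\gamma/4$, or if $I_r=1$ while $m\le-3\gamma/4$. By Hoeffding's inequality this has probability at most $e^{-r\gamma^2/32}$.

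*Plain.* If the list has at most $J$ bits, return $\alpha=\beta=0$. Otherwise call its first bits $a_0,\dots,a_J$, and return $a=a_0$, $\alpha=I_J$, $\beta=1-I_J$. The length $N$ of the list satisfies

$$P(N\le J)\le(J+1)\,\mathbb E\frac1{N+1}\le\frac{J+1}{\lambda},$$

and all the claims follow.

*Signed.* For $0\le j\le J$, put $\kappa_j=1/(2(j+1)^2)$. These numbers sum to less than $1$. Send each bit to sublist $j$ with probability $\kappa_j$, and discard it with the remaining probability. The sublists are independent, with lengths $N_j\sim\operatorname{Poi}(\kappa_j\lambda)$.

Let $a_j$ be the first bit of sublist $j$, or $+1$ if it is empty. Put $W_j=f_{\kappa_jt}(N_j)$ and $W_{J+1}=0$. Return $a=a_0$ and

$$\alpha=\sum_{r=1}^J\omega_rI_r,\qquad\beta=\sum_{r=1}^J\omega_r(1-I_r),\qquad\text{where }\omega_r=W_0\cdots W_r(1-W_{r+1}).$$

By Lemma 1, $|\omega_r|\le2e^t$. Moreover $F_j=\mathbb EW_j$ lies in $[0,1]$, and $1-F_j\le4(j+1)^4/(t\lambda)$ for $j\le J$.

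If $\omega_r\ne0$, then sublists $0,\dots,r$ are nonempty. Given the lengths, $a_0,\dots,a_r$ are then independent with mean $m$. Let $Q_r$ be the probability that $I_r=1$ for such bits, and let $P_r=F_0\cdots F_r(1-F_{r+1})\ge0$. We obtain

$$A=\sum_r P_rQ_r,\qquad B=\sum_r P_r(1-Q_r),\qquad\mathbb E[\alpha a]=Am.$$

The sum $A+B$ telescopes to $F_0F_1\ge1-68/(t\lambda)$, which gives item 1. The quantities in items 2 and 3 are at most

$$\sum_{r=1}^JP_re^{-r\gamma^2/32}\le\delta+\frac4{t\lambda}\sum_{r\ge1}(r+2)^4e^{-r\gamma^2/32}\le\delta+\frac{C_1}{\gamma^{10}t\lambda}.\qquad\square$$

**Parameters.** Let $K_0=\lceil(2d/(\rho\varepsilon\gamma))^{C_2}\rceil$ for a large absolute constant $C_2$. In case (a) we use Signed and $K=\max(l,K_0)$. In case (b) we use Plain and $K=\max(k,K_0)$. Set

$$\delta=\frac{\varepsilon\gamma\rho^2}{104},\quad t=\frac{\ln K}{20},\quad n_1=\left\lceil\frac{160Ku}{\varepsilon\gamma}\right\rceil,\quad\zeta=\frac{\rho\gamma\varepsilon}{48},\quad R=\frac{4M}\rho.$$

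For $C_2$ large enough, $2J\le K^{1/80}$, so $M\le K^{1/16}$.

**Groups.** We use two partitions $\mathcal P_{+1},\mathcal P_{-1}$ of $\mathcal X$. In case (a), both are the partition into cells. In case (b), $\mathcal P_b$ consists of the sets $\{x:\langle x,b\rangle\in\pi_i\}$.

We first make their sets light. Draw $\lceil100\sqrt K\rceil$ examples. By Chebyshev's inequality and a union bound, with probability at least $0.98$ all empirical masses in both partitions are within $K^{-1/4}$ of the true masses. Give every later example a uniform tag in $\{1,\dots,\lceil K^{1/4}\rceil\}$, and split each set of empirical mass at least $K^{-1/4}$ according to the tag. Each partition now has at most $2K$ sets, all of mass at most $2K^{-1/4}$. We condition on this outcome.

For $\|v\|\le1$, the *band* is $\{x:|v\cdot x|<\rho/2\}$. The *groups* are the sets of positive mass of the form

$$G=P\cap\{x:b\,v\cdot x\ge\rho/2\},\qquad b=\pm1,\quad P\in\mathcal P_b.$$

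There are at most $4K$ groups. Together with the band they partition the space, up to a null set.

**Updates.** Draw a sample $\mathcal S_1$ of size $\operatorname{Poi}(n_1)$ and an independent sample $\mathcal S_2$ of size $\lceil K^{1/4}\rceil$. In case (a), the sublist of each example of $\mathcal S_1$ is chosen once and for all.

For each group $G$, apply Lemma 2 to the bits $yh_v(x)$ of the examples of $\mathcal S_1$ in $G$. This gives triples $(\alpha_G,\beta_G,a_G)$, which for fixed $v$ are independent across groups. Define

$$U=yx,\qquad V=0\qquad\text{if $x$ is in the band,}$$

$$U=\alpha_G\,\bigl(yh_v(x)-a_G\bigr)\frac{x}{v\cdot x},\qquad V=\beta_G\,\frac{yx}{|v\cdot x|}\qquad\text{if }x\in G.$$

Both vectors have norm at most $R$. Let $\hat U(v),\hat V(v)$ be their averages over $\mathcal S_2$, and let $\bar U(v),\bar V(v)$ be their expectations over both samples.

**Lemma 3.** *For every $\|v\|\le1$, we have $w\cdot\bar V\ge0$ and*

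$$\operatorname{err}_D(h_v)\le\frac4{\rho\gamma}\Bigl[(w-v)\cdot\bar U+(-v\cdot\bar V)_+\Bigr]+\frac\varepsilon2.$$

*Proof.* Put $\sigma(x)=\mathbb E[yh_v(x)\mid x]$, and let $p_0$ be the mass of the band. For a group $G$, let $p_G$ be its mass, $m_G$ the mean of $\sigma$ on it, and $e_G$ the conditional error of $h_v$ on it. Lemma 2 applies with $\lambda=n_1p_G$ and gives means $A_G,B_G$. Its error terms add up to

$$\sum_Gp_G\Bigl(\delta+\frac u{n_1p_G}\Bigr)\le\xi:=\delta+\frac{\varepsilon\gamma}{40}.$$

Since $B_G\ge0$ and $\mathbb E[y\mid x]$ has the sign of $w\cdot x$, we get $w\cdot\bar V\ge0$. By item 2 of Lemma 2,

$$-v\cdot\bar V=-\sum_Gp_GB_Gm_G\ge\frac\gamma4\sum_Gp_GB_G-2\xi.\tag{1}$$

We turn to $\bar U$. The band contributes at least $p_0\gamma\rho/2$ to $(w-v)\cdot\bar U$. A group contributes $p_GA_G\,\mathbb E[\sigma-m_G\mid G]=0$ to $v\cdot\bar U$. Its contribution to $w\cdot\bar U$ is

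$$p_GA_G\,\mathbb E\Bigl[(\sigma(x)-m_G)\frac{w\cdot x}{v\cdot x}\Bigm|G\Bigr].$$

The ratio has absolute value in $[\rho,2/\rho]$, and it is positive exactly where $h_v$ is right.

By the construction of $G$, the points where $h_v$ is right share one value $\sigma\ge\gamma$. All other points have $\sigma\le-\gamma$. Thus $\sigma\ge m_G$ at correctly classified points, and the integrand is nonnegative there. At a misclassified point there are three cases.

- If $m_G\ge-3\gamma/4$, the integrand is at least $\gamma\rho/4$.
- If $m_G<-3\gamma/4$ in case (a), then $G$ lies within one cell. Its misclassified points therefore also share one value of $\sigma$, which is at most $m_G$. The integrand is nonnegative.
- If $m_G<-3\gamma/4$ in case (b), the integrand is at least $-4/\rho$, and $A_G\le\delta$.

Writing $\sum'$ for the sum over groups with $m_G\ge-3\gamma/4$, we conclude that

$$(w-v)\cdot\bar U\ge\frac{\gamma\rho}4\Bigl(p_0+{\sum}'p_GA_Ge_G\Bigr)-\frac{4\delta}\rho.\tag{2}$$

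Finally, $e_G\le(1-A_G-B_G)+B_G+A_Ge_G$. Items 1 and 3 of Lemma 2 give

$$\operatorname{err}_D(h_v)\le p_0+{\sum}'p_GA_Ge_G+\sum_Gp_GB_G+2\xi.$$

Substituting (1) and (2) leaves an additive term of at most $16\delta/(\gamma\rho^2)+10\xi/\gamma\le\varepsilon/2$. □

Let $\Gamma$ be the set of points of $K^{-1}\mathbb Z^d$ in the unit ball.

**Lemma 4.** *With probability at least $0.98$, for all $v\in\Gamma$ and $z\in\{w-v,w,v\}$,*

$$|z\cdot(\hat U(v)-\bar U(v))|\le\zeta\qquad\text{and}\qquad|z\cdot(\hat V(v)-\bar V(v))|\le\zeta.$$

*Proof.* Fix $v$ and $z$. Given $\mathcal S_1$, the quantity $z\cdot\hat U$ is an average of $\lceil K^{1/4}\rceil$ independent terms bounded by $2R$. Its conditional expectation is a constant plus one term per group. These group terms are independent and bounded by $2Rp_G$, and $\sum p_G^2\le2K^{-1/4}$.

Applying Hoeffding's inequality to both sums bounds the probability of a deviation above $\zeta$ by

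$$4\exp\bigl(-\Omega(\zeta^2K^{1/4}/R^2)\bigr)\le4\exp\bigl(-\Omega(\zeta^2\rho^2K^{1/8})\bigr).$$

The same holds for $\hat V$. Since $|\Gamma|\le(2K+1)^d$ and $K\ge K_0$, a union bound finishes the proof. □

**Algorithm 1** GroupPerceptron

1. Split the heavy sets, then draw $\mathcal S_1$ and $\mathcal S_2$. Abort if the size chosen for $\mathcal S_1$ exceeds $2n_1$.
2. Set $v_1=0$, $\theta=\zeta/(2R^2)$ and $T=\lceil R^2/\zeta^2\rceil$.
3. For $i=1,\dots,T$:
   - set $g_i=\hat U(v_i)+\mathbf 1[v_i\cdot\hat V(v_i)<0]\,\hat V(v_i)$;
   - project $v_i+\theta g_i$ onto the unit ball, then round each coordinate toward zero to obtain $v_{i+1}\in\Gamma$.
4. Return $h_{v_i}$ for a uniformly random $i\le T$.

**Proposition 1.** *With probability at least $9/10$,* GroupPerceptron *returns a halfspace of error at most $20\varepsilon$.*

*Proof.* With probability at least $0.95$, the splitting succeeds, the algorithm does not abort, and the event of Lemma 4 holds. Since $w\cdot\bar V\ge0$, we then have

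$$(w-v_i)\cdot g_i\ge(w-v_i)\cdot\bar U(v_i)+(-v_i\cdot\bar V(v_i))_+-3\zeta.$$

Projection does not increase the distance to $w$, and rounding moves a point by at most $\sqrt d/K$. Hence

$$\|v_{i+1}-w\|^2\le\|v_i-w\|^2-2\theta\,(w-v_i)\cdot g_i+4\theta^2R^2+4\sqrt d/K.$$

Summing over $i$ gives

$$\frac1T\sum_i(w-v_i)\cdot g_i\le\frac1{2\theta T}+2\theta R^2+\frac{2\sqrt d}{\theta K}\le3\zeta.$$

By Lemma 3, the average error of the iterates is at most $24\zeta/(\rho\gamma)+\varepsilon/2=\varepsilon$. Markov's inequality gives the claim. □

The algorithm runs in time polynomial in $K$ and draws $O(n_1+\sqrt K)$ examples. If $K=K_0$, this number is absorbed by the polynomial of Definition 2. Otherwise it has the order stated in (a) or (b). Replacing $\varepsilon$ by $\varepsilon/20$ proves Theorem 1.

## 4 Overhead = Θ(l / log l)

For the lower bound, we start from a hard Massart instance in which negative points are never mislabelled. We put each of its points in a cell of its own and repeat it a random number of times, with forged labels. A positive point whose label was flipped receives no positive copies. This deficit can be hidden by changing the distribution of the mass and noise rate of its cell.

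Lemma 5 is a variant of the construction of Diakonikolas *et al.* (2022), which builds on Diakonikolas & Kane (2022). The widening intervals, and the removal of their edges, are their ideas. We give a proof because we need both a margin and one-sided noise.

**Lemma 5.** *There are $d,1/\rho\le2^{O(n^{3/5}\log n)}$ and a procedure that turns samples from $[0,1)^{n+1}$ into independent pairs $\langle x,y\rangle\in\mathcal X\times\{\pm1\}$, in expected time $2^{O(n^{3/5}\log n)}$ per pair, with the following properties.*

1. *On uniform samples, $y$ is independent of $x$, and $P(y=-1)\le1/50$.*
2. *On LWE samples with a fixed secret and errors conditioned on $|e|\le n^{-2}$, there is a halfspace $c$ of margin $\rho$ with $P(c(x)=-1)\ge1/50-o(1)$. If $c(x)=-1$ then $y=-1$. If $c(x)=+1$ then $P(y=-1\mid x)\le1/20$.*

*Proof.* Put $N=n+1$, $H=\lceil n^{3/5}\rceil$, $\Delta=n^{-2}$ and

$$E=\{\pm j,\ \pm jH/(H-1):0\le j\le H-1\}.$$

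Let $R_+=[1-1/H,1]$. Let $R_-$ consist of those $r\in R_+$ for which every point of $rE$ is at distance more than $5\Delta$ from $\mathbb Z+\frac12$. Each element of $E$ excludes a set of measure at most $10\Delta$, so $|R_-|=(1-o(1))/H$.

*The procedure.* Choose $y=-1$ with probability $1/50$, and $y=+1$ otherwise. Put $o_+=0$ and $o_-=1/2$. Add $o_y$ to the last coordinate of a sample, and reduce modulo $1$ to get $z\in[-\frac12,\frac12)^N$. Write $z=r\vartheta$ with $r=2\|z\|_\infty$.

If $r\in R_y$, keep $(\vartheta,y)$ with probability $((1-1/H)/r)^{N-1}$. In all other cases, start again with a new $y$ and a new sample. Output $y$ and

$$x=\bigl((\vartheta,1)/N\bigr)^{\otimes4(H-1)}.$$

For uniform $z$, the point $\vartheta$ is uniform on the boundary of the cube, and $r$ is independent of it with density $Nr^{N-1}$. Since $|R_-|\le|R_+|$, item 1 follows.

For LWE samples, put $s'=(-s,1)$ and $\tau=s'\cdot\vartheta$. Let $\psi$ be the periodized density of $e$. It is even, integrates to $1$ over a period, and vanishes at distance more than $\Delta$ from $\mathbb Z$. Given $y$, the density of $z$ is $\psi(s'\cdot z-o_y)$. Relative to uniform $\vartheta$, one trial therefore yields $(\vartheta,y)$ with density $N(1-1/H)^{N-1}P(y)\,g_y(\tau)$, where

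$$g_y(\tau)=\int_{R_y}\psi(r\tau-o_y)\,dr.$$

*The halfspace.* Let $Y$ be the set of $\tau$ for which $\tau R_+$ contains an integer. It is the union of the intervals $\pm[j,jH/(H-1)]$ over $j\ge0$. Its complement consists of $2(H-1)$ gaps, each with endpoints in $E$ and length at least $1/(H-1)$.

Let $Q$ be the monic polynomial with two roots in each gap, at distance $3\Delta$ from the endpoints. It has degree $4(H-1)$, and it is negative exactly between the two roots of a gap. The definitions give two facts.

- If $g_+(\tau)>0$, then $\tau$ is within $2\Delta$ of $Y$, so $Q(\tau)>0$.
- If $g_-(\tau)>0$, then $\tau$ is more than $4\Delta$ from $E$, so $Q(\tau)>0$ if and only if $\tau\in Y$.

In both cases $\tau$ is at distance at least $\Delta$ from every root.

Let $w$ be the normalized tensor product of the vectors $(s',-\tau_j)$, where $\tau_j$ ranges over the roots. Each factor has norm at most $N$. Hence $c(x)=h_w(x)=\operatorname{sign}Q(\tau)$, with margin $\rho=(\Delta/N^2)^{4(H-1)}$. By the first fact, $c(x)=-1$ forces $y=-1$.

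*The noise.* Suppose $Q(\tau)>0$ and $g_-(\tau)>0$. By symmetry assume $\tau>0$. If $\tau<H$, the second fact shows that $\tau R_+$ contains $[j-\Delta,j+\Delta]$ for some integer $j$. If $\tau\ge H$, it contains $\lfloor\tau/H\rfloor$ full periods. Thus

$$\tau g_+(\tau)\ge\max(1,\lfloor\tau/H\rfloor),\qquad\tau g_-(\tau)\le\lceil\tau/H\rceil.$$

So $g_-\le2g_+$, and $P(y=-1\mid x)\le2/49<1/20$.

*The negative mass.* For uniform $\vartheta$ on a given face and fixed $r\in R_+$, the variable $r\tau$ is a constant plus $N-1$ independent terms, each uniform on an interval of length $r$. Modulo $1$, two such terms already have a sum with density between $(2r-1)/r^2$ and $1/r$. Hence $\mathbb Eg_\pm=(1+o(1))/H$. In particular a trial succeeds with probability $2^{-O(n/H)}$, as it does on uniform samples.

Integrating out one free coordinate, and applying Chebyshev's inequality to the sum of the others, gives

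$$\mathbb E\bigl[g_-(\tau)\mathbf 1[|\tau|\ge H/4]\bigr]=O(N/H^2)/H=o(1/H).$$

If $|\tau|<H/4$ and $g_-(\tau)>0$, then all of $\tau R_+$ is within $1/4+\Delta$ of a half-integer. In that case $\tau\notin Y$ and $c(x)=-1$. Therefore $P(c(x)=-1)\ge1/50-o(1)$. □

The next lemma writes the point mass $\delta_0$ approximately as a signed mixture of Poisson laws with positive means. Its proof uses Chebyshev extrapolation in the manner of Wu & Yang (2019). For a signed measure $\nu$, we write $\|\nu\|$ for the total mass of $|\nu|$.

**Lemma 6.** *Let $L\ge1$ be an integer and $a=1/(24L)$. There is an explicit, finitely supported signed measure $\nu$ on $[0,L/12]$, of total mass $1$, such that*

$$\|\nu\|\le19,\qquad\int\lambda\,d|\nu|\le9a,\qquad\Bigl\|\delta_0-\int\operatorname{Poi}(a+\lambda)\,d\nu(\lambda)\Bigr\|\le10\cdot2^{-L}.$$

*Proof.* Let $\lambda_0,\dots,\lambda_L$ be the extremal points of the Chebyshev polynomial $T_L$, moved affinely to $[a,a+L/24]$. Let $c_j$ be the values at $-a$ of the corresponding Lagrange polynomials. Their signs alternate, so

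$$\sum_j|c_j|=T_L(1+4/L^2)\le\cosh\sqrt8<9.$$

Define

$$\nu=\delta_0-\sum_j\frac{ac_j}{\lambda_j}(\delta_{\lambda_j}-\delta_0).$$

Since $\lambda_j\ge a$, the first two bounds hold. For a polynomial $P$ of degree at most $L+1$, interpolating $(P(\lambda)-P(0))/\lambda$ gives $\int P\,d\nu=P(-a)$.

For any real $\lambda$, define the signed measure

$$\operatorname{Poi}(\lambda)=\sum_{r\ge0}\frac{\lambda^r}{r!}(\delta_1-\delta_0)^{*r}.$$

This is the Poisson law when $\lambda\ge0$, and convolution adds the parameters. In the difference below, the terms with $r\le L+1$ cancel, so

$$\Bigl\|\operatorname{Poi}(-a)-\int\operatorname{Poi}(\lambda)\,d\nu\Bigr\|\le20\sum_{r\ge L+2}\frac{(L/6)^r}{r!}\le20\sum_{r\ge L+2}(e/6)^r\le10\cdot2^{-L}.$$

Convolving with $\operatorname{Poi}(a)$ finishes the proof. □

**Proposition 2.** *Assume LWE. Fix $\eta_0\in(0,1/2)$, and put $\varepsilon_0=\eta_0/2400$ and $c_0=\varepsilon_0\eta_0/300$. For every fixed $\varepsilon\in(0,\varepsilon_0]$, no learner has overhead $c_0\,l/(\varepsilon\ln l)$. This holds for any hypothesis representation, even if $k=l$, the cells are parallel slabs, and the noise rates do not depend on the class.*

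*Proof.* Suppose that such a learner exists. Take $d,\rho$ from Lemma 5. Let $k=\lceil(d/\rho)^C\rceil$, where the constant $C$ is large enough that the learner's polynomial term, in dimension $d+2$ with margin $\rho/2$, is $o(k/\ln k)$. Apply Lemma 6 with $L=\lceil2\log_2k\rceil$, and put

$$\mu=|\nu|/\|\nu\|,\qquad b=a\eta_0/(1-\eta_0).$$

For large $k$ we have $\eta_0/(70\ln k)\le b\le a$.

*The distinguisher.* Draw pairs $\langle x_i,y_i\rangle$, $1\le i\le k$, using Lemma 5. Set

$$\tilde x_i=(x_i,\,i/k,\,0)/\sqrt2,\qquad\tilde x_0=(0,0,1).$$

We use $k+1$ slabs along the penultimate coordinate, one for each of these points.

Form a list containing, independently for each $i\ge1$:

- $\operatorname{Poi}(b)$ copies of $\langle\tilde x_i,-1\rangle$;
- if $y_i=+1$, also $\operatorname{Poi}(a+\lambda)$ copies of $\langle\tilde x_i,+1\rangle$, with a fresh $\lambda\sim\mu$.

Shuffle the list and run the learner, enforcing its time and sample bounds. Answer each request by the next item of the list with probability $\varepsilon/\varepsilon_0$, and by $\langle\tilde x_0,+1\rangle$ otherwise. If the list runs out or the learner returns nothing, answer "uniform".

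Otherwise let $h$ be the output. Call $i$ *unseen* if $\tilde x_i$ does not occur in the list. Answer "LWE" exactly when

$$Z:=-\frac1k\sum_{i\text{ unseen},\ h(\tilde x_i)=-1}y_i\ \ge\ \frac1{100}.$$

Whatever $y_i$ is, the index $i$ is seen with probability at most $b+a+9a\le11a=o(1)$.

*Uniform input.* Condition on the points, the list and the remaining coins, which fixes $h$. The labels $y_i$ of unseen indices are independent. Each equals $-1$ with probability at most $(1/50)/(1-11a)<1/2$. By Hoeffding's inequality, $P(Z\ge1/100)=o(1)$.

*LWE input.* Conditioning all errors on $|e|\le n^{-2}$ changes the experiment by $o(1)$ in total variation, so we may use item 2 of Lemma 5. The vector $(w,0,1)/\sqrt2$ labels $\tilde x_i$ by $c(x_i)$ and $\tilde x_0$ by $+1$, with margin $\rho/2$.

Condition on the points $x_i$, but not on their labels. If $c(x_i)=-1$, there are no positive copies. If $c(x_i)=+1$, let $q_i=P(y_i=-1\mid x_i)\le1/20$. The number of positive copies then has law

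$$q_i\delta_0+(1-q_i)\int\operatorname{Poi}(a+\lambda)\,d\mu.$$

By Lemma 6, this is within $10/k^2$ of $\int\operatorname{Poi}(a+\lambda)\,d\mu_i$, where

$$\mu_i=q_i\nu+(1-q_i)\mu.$$

Since $(1-q_i)/\|\nu\|\ge1/20\ge q_i$, the measure $\mu_i$ is a *probability* measure. It also satisfies $\mu_i\le|\nu|$.

The joint law of the points and the list is therefore within $10/k$ of the following ideal experiment.

- A negative point has intensity $\Lambda_i=b$ and noise rate $0$.
- A positive point has intensity $\Lambda_i=a+b+\lambda_i$, with $\lambda_i\sim\mu_i$, and noise rate $b/\Lambda_i\le\eta_0$.
- With $S=\sum_i\Lambda_i$, the list consists of $\operatorname{Poi}(S)$ independent noisy examples from the distribution $D'(\tilde x_i)=\Lambda_i/S$.

Given the $\lambda_i$, and as long as the list lasts, the learner faces a true CPCN oracle for

$$D=(1-\varepsilon/\varepsilon_0)\,\delta_{\tilde x_0}+(\varepsilon/\varepsilon_0)\,D'.$$

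The expected number of list items it requests is at most $(c_0/\varepsilon_0+o(1))k/\ln k\le kb/4$, while $S\ge kb$. So the list runs out with probability $o(1)$. Also $\mathbb E\Lambda_i\le11a$ and $\Lambda_i=O(L)$, so Chebyshev's inequality gives $S\le12ka$ with probability $1-o(1)$.

With probability $9/10-o(1)$, therefore, $\operatorname{err}_{D'}(h)\le\varepsilon_0$, and the number of $i$ with $h(\tilde x_i)\ne c(x_i)$ is at most

$$\varepsilon_0S/b\le12\varepsilon_0k/\eta_0=k/200.$$

This count depends only on the secret, the points, the list and the coins. The same bound thus holds in the actual experiment with probability $9/10-o(1)$.

In that experiment, with probability $1-o(1)$, at least $(1/50-o(1))k$ points are negative and only $o(k)$ points are seen. All negative points have $y_i=-1$. Hence

$$Z\ge\frac1{50}-\frac1{200}-o(1)>\frac1{100}.$$

The distinguisher has advantage $9/10-o(1)$. Its expected running time is $2^{O(n^{3/5}\log n)}$, so stopping it after $2^{n^{2/3}}$ steps contradicts LWE. □

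Theorem 1(a) and Proposition 2 together give our main result.

**Theorem 2.** *Assume LWE and fix $\eta_0\in(0,1/2)$. For every sufficiently small fixed $\varepsilon$, the optimal overhead for learning halfspaces with a margin under CPCN with $l$ cells is*

$$\Theta\!\left(\frac{l}{\varepsilon\log l}\right),$$

*with constants that depend only on $\eta_0$. The upper bound is unconditional.*

## 5 Bounds in the Number of Parts

The definition of CPCN-learnability in Ralaivola *et al.* (2006) states bounds that do not mention $k$, whereas their proof uses a number of examples polynomial in $k$. Their equality should thus be read with $k$ fixed, or with $k$ as an argument of the polynomials. Proposition 2 shows that, under LWE, any version of it must pay $\Omega(k/\log k)$ examples.

Their proof also refines $k$ parts into as many as $k^2$ cells. For halfspaces with a margin, Theorem 1(b) removes this quadratic cost, because it groups a point by the part that contains it *with its predicted label*. In terms of $k$ alone, with $\varepsilon$ and $\eta_0$ fixed, the overhead lies between $\Omega(k/\log k)$ and $O(k\log(2/\rho))$. The lower bound is attained whenever $l=O(k)$. This covers every partition of the input space with two class-conditional rates per region. We do not close the logarithmic gap when $l$ is much larger than $k$.

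## 6 Conclusion and Outlook

For halfspaces with a margin, a known noise partition with $l$ cells is statistically free. Under LWE, it costs a polynomial-time learner $\Theta(l/(\varepsilon\log l))$ additional examples.

Besides the gap of Section 5, two questions remain. One is the exact dependence on $1-2\eta_0$. The other is which CN-learnable classes admit an overhead that does not grow with the complexity of the class. Our algorithm relies on the margin, and it is not a black-box reduction.
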